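\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newcommand{\occ}{\ensuremath{\mathrm{occ}}}

\begin{document}

\title{A short proof for adaptive alphabetic prefix-free coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a simpler proof of Gagie's bounds for adaptive alphabetic prefix-free coding, by coding in blocks and adding the length of the next block to every character's count.  A string of length $n$ and empirical entropy $H$ over an alphabet of size $\sigma$ is encoded in at most $n (H + 2) + 6 \sigma \sqrt{n}$ bits, and encoding and decoding take $O (n + \sigma)$ total time on a word-RAM.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider a sender who is shown a string $S [1..n]$ over $\{1, \ldots, \sigma\}$ one character at a time, without being told $n$, and must answer each character at once with a binary codeword.  The code may change along the way, but it may depend only on the characters already sent.  It must always be prefix-free, so that the receiver can tell when a codeword is complete, and alphabetic, meaning that smaller characters get lexicographically smaller codewords.  Encodings then sort in the same order as strings, because two strings share the same code at the first position where they differ.  If sender and receiver spend constant time per character, how close can the number of bits per character come to the empirical entropy
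\[H = \sum_{i\,:\,\occ (i, S) > 0} \frac{\occ (i, S)}{n} \lg \frac{n}{\occ (i, S)}\,,\]
where $\occ (i, S)$ counts the occurrences of $i$ in $S$ and $\lg = \log_2$?

Gagie~\cite{Gag21} showed that
\begin{equation}
n (H + 2 + o (1)) + O \left( (\sigma \log \max (n, \sigma))^2 \right)
\label{eq:gagie}
\end{equation}
bits suffice, with constant amortized time per character for encoding and decoding when $\sigma \in O (n / \log n)$.  We prove this more simply.  Section~\ref{sec:bounds} recalls the earlier results and where the work in their proofs lies.  Section~\ref{sec:algorithm} gives a variant of Gagie's algorithm that uses only integers and treats all blocks alike.  Section~\ref{sec:analysis} bounds every codeword by the same inequality and sums it, which yields a bound that implies~(\ref{eq:gagie}).  It closes by applying the argument to Gagie's unmodified algorithm as well.

We assume $\sigma \geq 2$, since one bit per character will do otherwise.  Our model is a word-RAM with $\Omega (\log (n + \sigma))$-bit words that can read or write a word of the encoding in constant time.  For $\sigma \in O (n)$ this is the word size in~\cite{Gag21}.

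\section{Previous bounds}
\label{sec:bounds}

Without the alphabetic constraint, the classical solution is adaptive Huffman coding; see Knuth~\cite{Knu85} and Vitter~\cite{Vit87}.  In 2004 Gagie~\cite{Gag04} used Shannon codes to reach about $H + 1$ bits per character, in $O (H + 1)$ time per character.  In 2009 Karpinski and Nekrich~\cite{KN09} made the encoding time constant, and Gagie and Nekrich~\cite{GN09} did the same for decoding.

The alphabetic results go back to Gilbert and Moore~\cite{GM59}, who showed that any positive probabilities $p_1, \ldots, p_\sigma$ admit an alphabetic prefix-free code with codeword lengths $\lceil \lg (1 / p_i) \rceil + 1$.  Gagie~\cite{Gag04} applied this bound to the counts seen so far, each increased by 1.  Gagie and Nekrich~\cite{GN09} saved time by rebuilding the code only once per block of characters.  Golin et al.~\cite{GILMN18} obtained constant-time encoding from dynamic search trees, with an unspecified additive constant in the length.  Finally, Gagie~\cite{Gag21} (see also~\cite{Gag22}) combined blocks with mixing the observed and uniform distributions, which keeps the codewords short enough to decode by table lookup.  Table~\ref{tab:bounds} lists these bounds.

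The constant 2 cannot be lowered in general, by an adversary argument from~\cite{GN09,Gag21}.  If $\sigma = 2^k + 1$ with $k \geq 1$, then every alphabetic code-tree, once its unary nodes are contracted, has sibling leaves at depth at least $k + 1$.  One of them holds an even character.  Always choosing that character forces $k + 1$ bits per character while keeping $H \leq k - 1$.

The difficulty with blocks is that the counts used in the code lag behind the true counts.  The analysis in~\cite{Gag21} therefore pays separately for the first $\lceil \sigma \lg n \rceil$ occurrences of each character, subtracts the lag from the counts of the others, and compares the resulting shifted factorials with unshifted ones.  It also estimates the loss from mixing and applies Stirling's approximation.  The analyses in~\cite{GN09,Gag22} handle the lag in much the same way.

We instead add the largest possible lag to every count in advance.  The resulting weights never fall behind the true counts, so there are no exceptional occurrences and no shifted factorials.  With a suitable block length the same addition also keeps the codewords short, so there is no mixing.  The price is working space, on which Gagie's theorem makes no claim: we use $O (\sigma + \sqrt{n})$ words, where his tables use $O (\sigma \log n)$.

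Our other ingredients are known.  Blocks and lookup tables come from~\cite{GN09,Gag21,Gag22}, and the reduction to a multinomial coefficient appears in~\cite{Gag04}.  We bound that coefficient as in the method of types~\cite[Section~11.1]{CT06}; Gagie and Nekrich note in a footnote that information-theoretic arguments can replace Stirling's formula at this step.  We obtain Gilbert and Moore's lengths by the usual left-to-right packing (cf.\ Yeung~\cite{Yeu91}).  Adding a constant to counts goes back to Laplace.  Lomnitz and Feder~\cite{LF13} add time-dependent random amounts, for prediction without blocks, and their log-loss analysis leads to a sum similar to ours.

\begin{table}[t]
\begin{center}
\caption{Bounds for adaptive alphabetic prefix-free coding when $\sigma \in O (n / \log n)$.  Lengths are totals in bits.  Times are amortized per character, although those given for~\cite{GN09,GILMN18} also hold in the worst case.}
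\label{tab:bounds}

\bigskip

\begin{tabular}{r|ccc}
source & length & encoding time & decoding time\\
\hline\\[-1.5ex]
Gagie~\cite{Gag04} & $n (H + 2) + O (\sigma \log n)$ & $O (H + 1)$ & $O (H + 1)$\\
Gagie, Nekrich~\cite{GN09} & $n (H + 2) + O (\sigma^2 \log n)$ & $O (1)$ & $O (\log \log n)$\\
Golin et al.~\cite{GILMN18} & $n (H + O (1))$ & $O (1)$ & ---\\
Gagie~\cite{Gag21} & $n (H + 2 + o (1)) + O (\sigma^2 \log^2 n)$ & $O (1)$ & $O (1)$\\
Theorem~\ref{thm:main} & $n (H + 2) + 6 \sigma \sqrt{n}$ & $O (1)$ & $O (1)$
\end{tabular}
\end{center}
\end{table}

\section{Algorithm}
\label{sec:algorithm}

Sender and receiver both keep a count of each character.  Suppose the blocks so far cover $S [1..b]$, where initially $b = 0$.  The next block consists of the next $L$ characters, or as many as remain, and throughout it character $i$ has weight $w_i$, where
\[L = \sigma + \lfloor \sqrt{b} \rfloor
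\qquad \mbox{and} \qquad
w_i = \occ (i, S [1..b]) + L\,.\]
With $s = \lfloor \sqrt{b} \rfloor$ we have $b \leq s (s + 2) \leq s L$, so
\begin{equation}
w_1 + \cdots + w_\sigma = b + \sigma L \leq L^2\,.
\label{eq:total}
\end{equation}

Both parties now build a code with Gilbert and Moore's lengths for the values $w_i / L^2$, as follows.  Take an empty table of $T$ cells, numbered from 0, where $T$ is the power of 2 with $2 L \leq T < 4 L$.  Let $a_i$ be the largest power of 2 that is at most $T w_i / (2 L^2)$; we have $a_i \geq 1$ because $w_i \geq L$.  Sweep the table from left to right and, for $i = 1, \ldots, \sigma$, give character $i$ the next run of $a_i$ cells that starts at a multiple of $a_i$.  This skips fewer than $a_i$ cells, and $\sum_i 2 a_i \leq T$ by~(\ref{eq:total}), so all the runs fit.

The $(\lg T)$-bit addresses in $i$'s run are exactly those that begin with a certain prefix, which we take as $i$'s codeword.  The code is prefix-free because the runs are disjoint, and alphabetic because they are in order.  Since $a_i > T w_i / (4 L^2)$, the length of $i$'s codeword is
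\begin{equation}
\lg \frac{T}{a_i} < \lg \frac{L^2}{w_i} + 2\,.
\label{eq:length}
\end{equation}

We write $i$ in each cell of its run, and store the codewords and their lengths in an array indexed by character.  To encode a character, the sender looks it up in the array.  To decode one, the receiver uses the next $\lg T$ bits as an address in the table, outputs the character there, and advances by the length of its codeword.  If fewer bits have arrived, the receiver pads them with 0s and accepts a character only if its codeword uses no padding.  As the code is prefix-free, this succeeds exactly when the true codeword is complete.

\section{Analysis}
\label{sec:analysis}

Preparing a block takes $O (L)$ time: we can find $\lfloor \sqrt{b} \rfloor$ by counting upwards and each $a_i$ by doubling, the latter in $O (a_i)$ time, and $\sum_i a_i \leq T < 4 L$.  After that, each character takes constant time to encode, decode and count.  Every block but the last has $L$ characters to pay for its preparation, and the last has $L \leq \sigma + \sqrt{n}$.  The total time is therefore $O (n + \sigma)$.

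To bound the length, let $r_j = \occ (S [j], S [1..j])$, and let $b$, $L$ and $w_i$ refer to the block containing position $j$.  A count can grow by at most $L$ within the block, so $w_{S [j]} \geq r_j$.  Also, $L \leq \sigma + \sqrt{j}$.  By~(\ref{eq:length}), the codeword for $S [j]$ is shorter than
\begin{equation}
\lg \frac{(\sigma + \sqrt{j})^2}{r_j} + 2
\ =\ \lg \frac{j}{r_j} + 2 + 2 \lg \left( 1 + \frac{\sigma}{\sqrt{j}} \right)
\ \leq\ \lg \frac{j}{r_j} + 2 + \frac{3 \sigma}{\sqrt{j}}\,,
\label{eq:each}
\end{equation}
using $\lg (1 + x) \leq x \lg e \leq 3 x / 2$ for $x \geq 0$.

Write $n_i = \occ (i, S)$.  At the occurrences of $i$, the numbers $r_j$ run through $1, \ldots, n_i$.  Hence
\begin{equation}
\sum_{j = 1}^n \lg \frac{j}{r_j} = \lg \frac{n!}{n_1! \cdots n_\sigma!} \leq n H\,,
\label{eq:entropy}
\end{equation}
where the inequality holds because $\frac{n!}{n_1! \cdots n_\sigma!} \, 2^{- n H} = \frac{n!}{n_1! \cdots n_\sigma!} \prod_i (n_i / n)^{n_i}$ is one term in the multinomial expansion of $(n_1 / n + \cdots + n_\sigma / n)^n = 1$.  Summing~(\ref{eq:each}) over $j$, with~(\ref{eq:entropy}) and $\sum_{j = 1}^n 1 / \sqrt{j} \leq 2 \sqrt{n}$, completes the proof of the following theorem.

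\begin{theorem}
\label{thm:main}
The adaptive alphabetic prefix-free coder of Section~\ref{sec:algorithm} encodes any string $S [1..n]$ over an alphabet of size $\sigma \geq 2$, without knowing $n$ in advance, in at most
\[n (H + 2) + 6 \sigma \sqrt{n}\]
bits, and encoding and decoding take $O (n + \sigma)$ total time.  In particular, it uses at most $H + 2 + o (1)$ bits per character when $\sigma \in o (n^{1 / 2})$, and constant amortized time per character when $\sigma \in O (n)$.
\end{theorem}

\noindent
This gives~(\ref{eq:gagie}) for every $\sigma$, since the inequality $2 x y \leq x^2 + y^2$ shows that, for $n \geq 2$,
\[6 \sigma \sqrt{n} \leq \frac{3 n}{\lg^2 n} + 3 (\sigma \lg n)^2\,.\]
The two ranges of $\sigma$ contain the corresponding ranges $o (n^{1 / 2} / \log n)$ and $O (n / \log n)$ in Gagie's theorem.

\paragraph{Remark.}
Although Theorem~\ref{thm:main} does not need it, comparing with $r_j$ also proves~(\ref{eq:gagie}) for Gagie's own algorithm.  That algorithm sends the first $\sigma$ characters in $\lceil \lg \sigma \rceil$ bits each.  After a block ending at $b \geq \sigma$, it sets $\lambda = \lg b$ and codes the next $L = \lceil \sigma \lambda \rceil$ characters with the Gilbert--Moore code for
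\[p_i = \frac{\lambda - 1}{\lambda} \cdot \frac{\occ (i, S [1..b])}{b} + \frac{1}{\sigma \lambda}\,.\]
The positions up to $\max (\sigma, 4)$ cost $O (\sigma \log \sigma)$ bits in all.  A later position $j$ satisfies $j \leq b + \lceil b \lg b \rceil \leq b^2$, so $\lambda \geq \frac{1}{2} \lg j > 1$.  With $M = \lceil \sigma \lg n \rceil^2 \geq \sigma \lambda L$ we have
\[p_{S [j]} \cdot \max \left( \frac{j \lambda}{\lambda - 1}, M \right) \geq \occ (S [j], S [1..b]) + L \geq r_j\,,\]
so the codeword for $S [j]$ is shorter than
\[\lg \frac{j}{r_j} + 2 + \lg \frac{\lg j}{\lg j - 2} + \max \left( 0, \lg \frac{M}{j} \right)\,.\]
The first terms sum to at most $n H$ by~(\ref{eq:entropy}), whose summands are non-negative.  The third terms tend to 0 and so sum to $o (n)$.  The last terms sum to at most $\lg (M^M / M!) \leq M \lg e$.  This proves~(\ref{eq:gagie}).  The time is accounted for as in~\cite{Gag21}, with arithmetic on the probabilities at unit cost.  Since $p_i \geq 1 / L$, codewords have at most $\lceil \lg L \rceil + 1 \in O (\lambda)$ bits, so a block's code and tables take $O (L)$ time to build and the total time is $O (n + \sigma \log n)$.

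\begin{thebibliography}{99}

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, 2nd edition, 2006.

\bibitem{Gag04}
T.~Gagie.
\newblock Dynamic Shannon coding.
\newblock In {\em Proc.\ 12th European Symposium on Algorithms (ESA)}, pages 359--370, 2004.
\newblock See also arXiv:cs/0503085.

\bibitem{Gag21}
T.~Gagie.
\newblock Worst-case optimal adaptive alphabetic prefix-free coding.
\newblock arXiv:2109.02997, first posted in 2021.

\bibitem{Gag22}
T.~Gagie.
\newblock Simple worst-case optimal adaptive prefix-free coding.
\newblock In {\em Proc.\ 30th European Symposium on Algorithms (ESA)}, pages 57:1--57:5, 2022.

\bibitem{GN09}
T.~Gagie and Y.~Nekrich.
\newblock Worst-case optimal adaptive prefix coding.
\newblock In {\em Proc.\ 11th Symposium on Algorithms and Data Structures (WADS)}, pages 315--326, 2009.
\newblock See also arXiv:0812.3306.

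\bibitem{GM59}
E.~N. Gilbert and E.~F. Moore.
\newblock Variable-length binary encodings.
\newblock {\em Bell System Technical Journal}, 38:933--967, 1959.

\bibitem{GILMN18}
M.~Golin, J.~Iacono, S.~Langerman, J.~I. Munro and Y.~Nekrich.
\newblock Dynamic trees with almost-optimal access cost.
\newblock In {\em Proc.\ 26th European Symposium on Algorithms (ESA)}, pages 38:1--38:14, 2018.

\bibitem{KN09}
M.~Karpinski and Y.~Nekrich.
\newblock A fast algorithm for adaptive prefix coding.
\newblock {\em Algorithmica}, 55(1):29--41, 2009.

\bibitem{Knu85}
D.~E. Knuth.
\newblock Dynamic Huffman coding.
\newblock {\em Journal of Algorithms}, 6(2):163--180, 1985.

\bibitem{LF13}
Y.~Lomnitz and M.~Feder.
\newblock A universal probability assignment for prediction of individual sequences.
\newblock arXiv:1301.6408, 2013.

\bibitem{Vit87}
J.~S. Vitter.
\newblock Design and analysis of dynamic Huffman codes.
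\newblock {\em Journal of the ACM}, 34(4):825--845, 1987.

\bibitem{Yeu91}
R.~W. Yeung.
\newblock Alphabetic codes revisited.
\newblock {\em IEEE Transactions on Information Theory}, 37(3):564--572, 1991.

\end{thebibliography}

\end{document}
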